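# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: SLACK VARIABLES, UNIVERSAL MULTIPLIERS, AND A SHARP DIMENSION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Izmailov and Solodov conjectured that the piecewise second-order sufficient condition for a mathematical program with vanishing constraints (MPVC) does not imply the classical condition with a single Lagrange multiplier. They also noted that the usual slack reformulation increases the dimension and destroys strictness of solutions. We show that the loss of strictness is avoidable: with one uniquely determined slack variable per biactive constraint, the piecewise condition with a single MPVC-multiplier becomes the classical one. Our main result is that the increase in dimension is unavoidable. It covers all twice continuously differentiable formulations that are independent of the objective function and whose variables can be selected continuously over the feasible set. Arbitrary redundant constraints and changes of variables are allowed. At every point satisfying MPVC-LICQ, the least number of slack variables equals the number of biactive constraints, provided at least two ordinary inequalities are active. Otherwise it is smaller by at most one. For a model problem, we also show that continuity cannot be omitted, but that for homogeneous formulations it can be replaced by the absence of spurious local solutions.

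**Key words:** vanishing constraints, second-order sufficiency, universal multiplier, slack variables, lower bound, Borsuk–Ulam theorem.

**AMS subject classifications.** 90C30, 90C33, 90C46, 14P10

## 1 Introduction

A *mathematical program with vanishing constraints* (MPVC) [1] has the form

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\ i=1,\ldots,m.\end{array}\tag{1.1}$$

Here $f:\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^n\to\mathbf R^m$ are smooth, which will always mean of class $C^2$. Let $D$ be the feasible set, and fix $\bar x\in D$. We write $I_+$ and $I_0$ for the sets of indices with $H_i(\bar x)>0$ and $H_i(\bar x)=0$, respectively. A second subscript records the sign of $G_i(\bar x)$. Near $\bar x$, the set $D$ is given by

$$H_{I_{0+}}(x)=0,\quad H_{I_{0-}}(x)\ge0,\quad G_{I_{+0}}(x)\le0,\quad (G_i(x),H_i(x))\in K,\ i\in I_{00},\tag{1.2}$$

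where $K=\{(g,h)\in\mathbf R^2\mid h\ge0,\ gh\le0\}$. Thus $I_{0-}\cup I_{+0}$ indexes ordinary active inequalities. The indices in $I_{00}$ are called *biactive*.

Set $\mathcal L(x,\mu)=f(x)-\langle\mu^H,H(x)\rangle+\langle\mu^G,G(x)\rangle$. The set $\mathcal M$ of *MPVC-multipliers* consists of those $\mu=(\mu^H,\mu^G)$ for which

$$\frac{\partial\mathcal L}{\partial x}(\bar x,\mu)=0,\quad \mu^H_{I_+}=0,\quad \mu^H_{I_{00}\cup I_{0-}}\ge0,\quad \mu^G_{I_{+0}}\ge0,\quad \mu^G_i=0,\ i\notin I_{+0}.$$

The critical cone and its piecewise counterpart are

$$C=\{\xi\mid H'_{I_{0+}}(\bar x)\xi=0,\ H'_{I_{00}\cup I_{0-}}(\bar x)\xi\ge0,\ G'_{I_{+0}}(\bar x)\xi\le0,\ \langle f'(\bar x),\xi\rangle\le0\},$$

$$C_2=\{\xi\in C\mid\langle G_i'(\bar x),\xi\rangle\langle H_i'(\bar x),\xi\rangle\le0,\ i\in I_{00}\}.$$

The *piecewise second-order sufficient condition* of Hoheisel and Kanzow [8] reads

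$$\exists\,\mu\in\mathcal M\ \text{ such that }\ \frac{\partial^2\mathcal L}{\partial x^2}(\bar x,\mu)[\xi,\xi]>0\quad\forall\,\xi\in C_2\setminus\{0\}.\tag{1.3}$$

Izmailov and Solodov [12, Theorem 3.4] proved that the piecewise and classical conditions are equivalent if the multipliers in both may depend on $\xi$. However, the local theory of stabilized sequential quadratic programming [5] and of augmented Lagrangian methods [6] uses a *universal* Lagrange multiplier, one that serves all critical directions. We reserve the abbreviation SOSC for the classical second-order sufficient condition in this form. For complementarity constraints, the counterpart of (1.3) implies SOSC [9, Proposition 2]. The conjecture closing [12, Section 3] says that for (1.1) it does not, even under *MPVC-LICQ*. The latter is linear independence of

$$H_i'(\bar x),\ i\in I_0,\qquad G_i'(\bar x),\ i\in I_{+0}\cup I_{00}.$$

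The simplest instance of our construction confirms the conjecture.

**Example 1.1** Let $n=4$, $m=2$, $G(x)=(x_1,-x_3)$, $H(x)=(x_2,x_4)$, $\bar x=0$, and

$$f(x)=(x_1+x_3-x_4)^2+(x_2-x_3-x_4)^2+3x_3x_4-x_4^2+\|x\|^2/10.$$

Then MPVC-LICQ holds, $\mathcal M=\{0\}$, and $C_2=D$. Lemma 3.1 below, with $Y=K$, $y^0=(-1,1)$ and $y^1=(1,1)$, gives $f(x)\ge\|x\|^2/10$ on $D$. Hence (1.3) holds.

Let $\lambda$ be the multiplier of the constraint $G_1(x)H_1(x)\le0$. On the critical directions $(-1,1,1,0)$ and $(1,1,0,1)$, the Hessian of the standard Lagrangian takes the values $0.6-2\lambda$ and $2\lambda-1.4$. One of them is always negative.

Such an example might only reflect a poor choice of the inequalities describing $D$. One could add redundant constraints, change variables, or introduce slacks. The usual slack reformulation [1] has the constraints

$$G(x)-u\le0,\quad H(x)\ge0,\quad u\ge0,\quad H_i(x)u_i=0,\ i=1,\ldots,m.\tag{1.4}$$

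Two objections to it are raised in [12]: it has more variables, and its solutions are not strict when $I_0\ne\emptyset$. We ask how many variables are needed to turn (1.3) into SOSC by a formulation that does not depend on $f$. The answer is as follows.

- It suffices to add $|I_{00}|$ uniquely determined slack variables. No constraint qualification is needed.
- Under MPVC-LICQ, any such formulation whose slacks can be selected continuously needs at least $|I_{00}|$ of them if $|I_{0-}|+|I_{+0}|\ge2$, and at least $|I_{00}|-1$ otherwise.

The lower bound applies to each individual constraint system, and places no limit on the number of constraints in the formulation.

Nonlinear programs without a universal multiplier are well known; see [2], and [7] for conditions under which one multiplier suffices. Those results concern a given system of constraints. Liftings of MPVC and Newton-type methods tailored to it were developed by Izmailov and Pogosyan [10, 11]. Levin, Kileel and Boumal [13] study which parametrizations by manifolds preserve local minimizers and stationary points for all objective functions. We are not aware of an earlier bound on the dimension needed to obtain SOSC for MPVC.

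Our proof borrows two general ideas from the theory of extended formulations. One is to use pairs of feasible points with an infeasible midpoint, as in [14]. The other is to work at a generic smooth point of a semialgebraic section, as in [16].

Section 2 defines the admissible formulations and gives the upper bound. The lower bound is proved in Section 3. Section 4 examines the continuity assumption.

## 2 Formulations Preserving Second-Order Sufficiency

Let $\chi:\mathbf R^d\to\mathbf R^n$ and $\Phi:\mathbf R^d\to\mathbf R^N$ be smooth near a point $\bar z$ of the set $Z=\{z\mid\Phi(z)\le0\}$, and consider the problem

$$\begin{array}{ll}\text{minimize}&f(\chi(z))\\ \text{subject to}&\Phi(z)\le0.\end{array}\tag{2.1}$$

Its Lagrangian is $L(z,\lambda)=f(\chi(z))+\langle\lambda,\Phi(z)\rangle$. A Lagrange multiplier at $\bar z$ is a vector $\lambda\ge0$ with $\frac{\partial L}{\partial z}(\bar z,\lambda)=0$ and $\langle\lambda,\Phi(\bar z)\rangle=0$. A direction $\zeta$ is critical if the derivatives at $\bar z$ of $f\circ\chi$ and of all active constraints are nonpositive on $\zeta$. SOSC requires a Lagrange multiplier $\lambda$ such that $\frac{\partial^2L}{\partial z^2}(\bar z,\lambda)[\zeta,\zeta]>0$ for all critical $\zeta\ne0$. Writing an equation as two inequalities does not affect SOSC, so equality constraints are covered.

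**Definition 2.1** The triple $(\chi,\Phi,\bar z)$ is a *formulation* of $D$ at $\bar x$, of *dimension* $d$, if $\chi(\bar z)=\bar x$ and $\chi$ maps every sufficiently small neighborhood of $\bar z$ in $Z$ onto a neighborhood of $\bar x$ in $D$. A formulation

- *has $k$ slack variables* if $z=(x,u)\in\mathbf R^n\times\mathbf R^k$ and $\chi(x,u)=x$;
- is *continuous* if there is a continuous mapping $\sigma$ from a neighborhood of $\bar x$ in $D$ to $Z$ such that $\sigma(\bar x)=\bar z$ and $\chi(\sigma(x))=x$;
- *preserves sufficiency* if (2.1) satisfies SOSC at $\bar z$ for every smooth $f$ satisfying (1.3).

By compactness, a formulation is continuous whenever $\chi$ is one-to-one on $Z$ near $\bar z$. Uniqueness is not required, though: (1.4) is continuous at $(\bar x,\max\{0,G(\bar x)\})$, the maximum being componentwise.

Independence of $f$ is what makes the question meaningful. Otherwise, at any point of quadratic growth, one could obtain SOSC by adding the locally redundant constraint $f(x)\ge f(\bar x)+\varepsilon\|x-\bar x\|^2$ with multiplier 1.

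We need two elementary facts. The first is a standard lemma of Finsler type.

**Lemma 2.1** *Let $q_0$ and $q_1$ be quadratic forms, and let $q_1\ge0$ on a closed cone $P$. Suppose that $q_0(\zeta)>0$ for all $\zeta\in P\setminus\{0\}$ with $q_1(\zeta)=0$.*

*Then $q_0+\rho q_1>0$ on $P\setminus\{0\}$ for all $\rho$ large enough.*

**Proof.** The unit vectors of $P$ with $q_0\le0$ form a compact set. On this set $q_0$ is bounded and $q_1$ is bounded away from zero. ■

**Lemma 2.2** *Let a continuous formulation preserve sufficiency, and suppose that near $\bar z$ the set $Z$ lies in a smooth submanifold of dimension $d'$.*

*Then there is a continuous formulation of dimension $d'$ that preserves sufficiency.*

**Proof.** Compose $\chi$ and $\Phi$ with a local parametrization of the submanifold, and $\sigma$ with its inverse. Lagrange multipliers remain multipliers. The derivative of the parametrization is injective and takes critical directions to critical directions. Since the gradient of $L(\cdot,\lambda)$ vanishes at $\bar z$, the new Hessian is the pullback of the old one by this derivative. ■

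Consider the following modification of (1.4):

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&H(x)\ge0,\quad u\ge0,\quad u-G(x)\ge0,\quad\langle u,\,H(x)+u-G(x)\rangle\le0.\end{array}\tag{2.2}$$

As with the complementarity constraints in [9], the last constraint function is nonnegative wherever the other constraints hold. Its multiplier can therefore act as a penalty parameter.

**Theorem 2.1** *Let $\bar x\in D$ and $\bar u=\max\{0,G(\bar x)\}$.*

*Then the feasible set of (2.2) is $\{(x,\max\{0,G(x)\})\mid x\in D\}$. A Lagrange multiplier at $(\bar x,\bar u)$ exists if and only if $\mathcal M\ne\emptyset$, and SOSC holds at this point if and only if (1.3) holds.*

**Proof.** Put $w=H(x)+u-G(x)$. At a feasible point $u_iw_i=0$ for each $i$. Thus either $u_i=0$ and $G_i(x)\le0$, or $u_i=G_i(x)>0$ and $H_i(x)=0$. Conversely, these alternatives together with $H(x)\ge0$ imply feasibility. This proves the first assertion.

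Let $\bar w$ be the value of $w$ at $(\bar x,\bar u)$. Note that $\bar u_i>0$ exactly for $i\in I_{0+}$, while $\bar w_i>0$ exactly for $i\in I_+\cup I_{0-}$. Attach multipliers $\alpha,\beta,\gamma,\rho$ to the four groups of constraints, and set

$$\mu^H=\alpha-\rho\bar u,\qquad\mu^G=\gamma-\rho\bar u.\tag{2.3}$$

As $\langle\bar u,\bar w\rangle=0$, the Lagrangian of (2.2) equals

$$\mathcal L(x,\mu)+\langle\rho\bar w-\mu^G-\beta,\,u\rangle+\rho\langle u-\bar u,\,w-\bar w\rangle.\tag{2.4}$$

Hence $(\alpha,\beta,\gamma,\rho)\ge0$ is a Lagrange multiplier if and only if

$$\frac{\partial\mathcal L}{\partial x}(\bar x,\mu)=0,\quad\beta=\rho\bar w-\mu^G,\quad\alpha_{I_+}=0,\quad\beta_{I_{0+}}=0,\quad\gamma_{I_{+-}\cup I_{0-}}=0.\tag{2.5}$$

In that case $\mu^G_i=-\beta_i=0$ for $i\in I_{0+}$, and $0\le\gamma_i=\mu_i^G=-\beta_i\le0$ for $i\in I_{00}$. The other conditions defining $\mathcal M$ follow because $\mu_i^H=\alpha_i$ and $\mu_i^G=\gamma_i$ for $i\notin I_{0+}$. So $\mu\in\mathcal M$. Conversely, given $\mu\in\mathcal M$, relations (2.3) and $\beta=\rho\bar w-\mu^G$ define a nonnegative solution of (2.5) for every large $\rho$.

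For a direction $(\xi,\eta)$, write $g=G'(\bar x)\xi$ and $h=H'(\bar x)\xi$. The last constraint linearizes to

$$\sum_{i\in I_{0+}}\bar u_i(h_i+\eta_i-g_i)+\sum_{i\in I_+\cup I_{0-}}\bar w_i\eta_i\le0.$$

The other linearized constraints give $h_i\ge0$ and $\eta_i\ge g_i$ in the first sum, and $\eta_i\ge0$ in the second. Therefore $(\xi,\eta)$ is critical if and only if

$$\xi\in C,\quad\eta_{I_{0+}}=g_{I_{0+}},\quad\eta_{I_+\cup I_{0-}}=0,\quad\eta_i\ge\max\{0,g_i\},\ i\in I_{00}.$$

On such directions, the Hessian of (2.4) is

$$\frac{\partial^2\mathcal L}{\partial x^2}(\bar x,\mu)[\xi,\xi]+2\rho\sum_{i\in I_{00}}\eta_i(h_i+\eta_i-g_i).$$

The sum is nonnegative. It vanishes exactly when $\xi\in C_2$ and $\eta_i=\max\{0,g_i\}$ for all $i\in I_{00}$, and in that case $\xi=0$ forces $\eta=0$. Thus SOSC implies (1.3), and the converse follows from Lemma 2.1. ■

In particular, the convergence results of [5, 6], which assume SOSC and no constraint qualification, apply to (2.2) under (1.3), near the multipliers just constructed.

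**Corollary 2.1** *At every $\bar x\in D$ there is a continuous formulation with $|I_{00}|$ uniquely determined slack variables that preserves sufficiency. Under MPVC-LICQ, there is also a continuous formulation of dimension $n-|I_{0+}|+|I_{00}|$ that preserves sufficiency.*

**Proof.** The feasible points of (2.2) near $(\bar x,\bar u)$ satisfy $u_{I_{0+}}=G_{I_{0+}}(x)$ and $u_{I_+\cup I_{0-}}=0$. Eliminate these variables as in Lemma 2.2. Under MPVC-LICQ, restrict further to the submanifold $H_{I_{0+}}(x)=0$. ■

## 3 A Lower Bound on the Dimension

Throughout this section, MPVC-LICQ holds at $\bar x$ and $I_{00}\ne\emptyset$. Put

$$\nu=n-|I_{0+}|,\qquad r=\begin{cases}|I_{00}|&\text{if }|I_{0-}|+|I_{+0}|\ge2,\\ |I_{00}|-1&\text{otherwise.}\end{cases}\tag{3.1}$$

We shall prove that a continuous formulation preserving sufficiency has dimension at least $\nu+r$.

We use the following standard facts on semialgebraic sets [4, Chapters 4, 6, 7].

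- **(S1)** A surjective semialgebraic mapping has a semialgebraic right inverse.
- **(S2)** Let a semialgebraic mapping be defined on a nonempty open set, partitioned into finitely many semialgebraic pieces. Then it is of class $C^2$ on some nonempty open set contained in one piece.
- **(S3)** If $X\ne\emptyset$ is semialgebraic, then $\dim(\operatorname{cl}X\setminus X)<\dim X$.

We also use the Borsuk–Ulam theorem [15]: a continuous mapping from the unit sphere of $\mathbf R^r$ to a linear space of dimension less than $r$ takes equal values at some pair of antipodal points.

### 3.1 Reduction to Cones

Form a mapping $\Theta:\mathbf R^n\to\mathbf R^\nu$ whose components are $G_i$ and $H_i$ for $i\in I_{00}$, $H_i$ for $i\in I_{0-}$, $-G_i$ for $i\in I_{+0}$, and some affine functions vanishing at $\bar x$. By MPVC-LICQ, the affine functions can be chosen so that $(\Theta,H_{I_{0+}})$ is a local diffeomorphism.

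Write the points of $\mathbf R^\nu$ as $(y,s_1,s_2)$ with $y\in\mathbf R^{\nu-2}$. In the first case of (3.1), let $s_1,s_2$ be two of the components indexed by $I_{0-}\cup I_{+0}$. In the second case, change one sign and let $(s_1,s_2)=(-G_i,H_i)$ for one $i\in I_{00}$. By (1.2), $\Theta$ maps a neighborhood of $\bar x$ in $D$ onto a neighborhood of $0$ in $Y\times S$, with a Lipschitz inverse $\theta$. Here

$$Y=K^r\times\mathbf R_+^{n_1}\times\mathbf R^{n_2}$$

for some $n_1,n_2\ge0$, and $S$ is either $\mathbf R^2_+$ or $\{s\mid s_2\ge0,\ s_1s_2\ge0\}$. The set $Y$ is a closed semialgebraic cone with nonempty interior. In both cases,

$$\mathbf R_+^2\subset S\subset\{s\mid s_2\ge0,\ s_1s_2\ge0\}.\tag{3.2}$$

For $\omega\in\mathbf R^r$, let $y(\omega)\in Y$ have the component $(\max\{0,\omega_i\},\max\{0,-\omega_i\})$ in the $i$-th copy of $K$, and zeros in the other factors. Since $K$ contains no point with two positive coordinates,

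$$\tfrac12\bigl(y(\omega)+y(\omega')\bigr)\notin Y\quad\text{whenever }\omega_i\omega_i'<0\text{ for some }i.\tag{3.3}$$

To a quadratic form $Q$ on $\mathbf R^\nu$ we associate the objective function

$$f_Q(x)=Q\bigl(\Theta'(\bar x)(x-\bar x)\bigr).$$

For this function $0\in\mathcal M$, and $\Theta'(\bar x)$ maps $C_2$ bijectively onto $Y\times S$. Hence $f_Q$ satisfies (1.3) whenever $Q$ is positive on $(Y\times S)\setminus\{0\}$.

Now fix a formulation. Discarding inactive constraints, we may assume that $\Phi(\bar z)=0$. For every $f$ with $f'(\bar x)=0$, the critical cone and the multiplier set of (2.1) are the polyhedral cones

$$P=\{\zeta\mid\Phi'(\bar z)\zeta\le0\},\qquad\Lambda=\{\lambda\ge0\mid\Phi'(\bar z)^{\rm T}\lambda=0\}.$$

Let $\lambda^1,\ldots,\lambda^p$ generate $\Lambda$, and define

$$A=\Theta'(\bar x)\chi'(\bar z),\qquad q_j(\zeta)=\langle\lambda^j,\Phi''(\bar z)[\zeta,\zeta]\rangle,\qquad T=\{\zeta\in P\mid q_j(\zeta)\le0,\ j=1,\ldots,p\}.$$

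For $f=f_Q$ and $\lambda=\sum_jt_j\lambda^j$ with $t_j\ge0$, we have

$$\frac{\partial^2L}{\partial z^2}(\bar z,\lambda)[\zeta,\zeta]=2Q(A\zeta)+\sum_{j=1}^pt_jq_j(\zeta).\tag{3.4}$$

For $z\in Z$, Taylor's formula gives $0\ge\langle\lambda^j,\Phi(z)\rangle=\frac12q_j(z-\bar z)+o(\|z-\bar z\|^2)$. Together with the first-order expansion of $\Phi$, this yields

$$z^k\in Z,\quad\tau_k\to0+,\quad(z^k-\bar z)/\tau_k\to\zeta\quad\Longrightarrow\quad\zeta\in T.\tag{3.5}$$

### 3.2 An Obstruction to Universal Multipliers

The two coordinates $s_1,s_2$ are set aside for the following separation property.

**Lemma 3.1** *Let $y^0\in\mathbf R^{\nu-2}$, $y^1\notin Y$, and $\delta=\operatorname{dist}(y^1,Y)$.*

*Then the quadratic form*

$$Q_0(y,s_1,s_2)=\|y-s_1y^0-s_2y^1\|^2+2\delta\|y^0\|s_1s_2-\delta^2s_2^2$$

*is nonnegative on $Y\times S$, vanishes on the line spanned by $(y^0,1,0)$, and equals $-\delta^2<0$ at $(y^1,0,1)$.*

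**Proof.** Only nonnegativity needs an argument. Let $(y,s)\in Y\times S$. As $Y$ is a cone and $s_2\ge0$, we have $\|y-s_2y^1\|\ge\delta s_2$. Therefore

$$\|y-s_1y^0-s_2y^1\|^2\ge\bigl(\max\{0,\ \delta s_2-\|y^0\|\,|s_1|\}\bigr)^2\ge\delta^2s_2^2-2\delta\|y^0\|\,|s_1|s_2.$$

By (3.2), $|s_1|s_2=s_1s_2$. ■

The next lemma is the main step. It produces a linear mapping of rank $d-\nu$ that must distinguish certain pairs of directions if sufficiency is to be preserved. This mapping is chosen before the pair is.

**Lemma 3.2** *Assume that $A(T)\supset Y\times S$.*

*Then there is a linear mapping $\Pi:\mathbf R^d\to\ker A$ with the following property. If some $\zeta^+,\zeta^-\in T$ satisfy*

$$A\zeta^\pm=(y^\pm,0,1),\qquad\tfrac12(y^++y^-)\notin Y,\qquad\Pi\zeta^+=\Pi\zeta^-,\tag{3.6}$$

*then there exist a quadratic form $Q$ positive on $(Y\times S)\setminus\{0\}$, a finite set $\Omega\subset P$, and weights $\alpha_\zeta>0$ such that*

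$$\sum_{\zeta\in\Omega}\alpha_\zeta Q(A\zeta)<0,\qquad\sum_{\zeta\in\Omega}\alpha_\zeta q_j(\zeta)\le0,\quad j=1,\ldots,p.\tag{3.7}$$

**Proof.** *Step 1: construction of $\Pi$.* Let $E\subset\mathbf R^\nu$ be the hyperplane $s_2=0$. The set $\operatorname{int}Y\times(0,\infty)\times\{0\}$ is open in $E$ and lies in $A(T)$. By (S1), there is a semialgebraic mapping $\psi$ from this set to $T$ with $A\psi(v)=v$.

Partition the domain according to the signs of the functions $q_j\circ\psi$ and the face of $P$ containing $\psi(v)$ in its relative interior. By (S2), there is a nonempty set $U$, open in $E$, such that:

- $\psi$ is of class $C^2$ on $U$;
- $\psi(U)$ lies in the relative interior of one face $F$ of $P$;
- for some index set $J$, we have $q_j\circ\psi=0$ on $U$ if $j\in J$, and $q_j\circ\psi<0$ on $U$ if $j\notin J$.

Fix $v^0\in U$, and put $\zeta^0=\psi(v^0)$. Choose $\zeta^*$ with $A\zeta^*=(0,0,1)$, and define

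$$R(y,s_1,s_2)=\psi'(v^0)(y,s_1,0)+s_2\zeta^*,\qquad\Pi\zeta=\zeta-RA\zeta.$$

Since $A\psi'(v^0)$ is the identity on $E$, the mapping $AR$ is the identity on $\mathbf R^\nu$. Thus $\Pi$ maps into $\ker A$.

*Step 2: a second-order identity.* Suppose that (3.6) holds, and put

$$\hat\zeta=\tfrac12(\zeta^++\zeta^-)\in P,\qquad a=\tfrac12(\zeta^+-\zeta^-).$$

By the parallelogram identity,

$$q_j(\hat\zeta)+q_j(a)=\tfrac12\bigl(q_j(\zeta^+)+q_j(\zeta^-)\bigr)\le0,\quad j=1,\ldots,p.\tag{3.8}$$

We have $Aa\in E$ and $\Pi a=0$, so that $a=\psi'(v^0)Aa$. Consequently, for some $e\in\mathbf R^d$,

$$\psi(v^0+\tau Aa)=\zeta^0+\tau a+\tau^2e+o(\tau^2).$$

Apply $A$, and then $q_j$ with $j\in J$, to this expansion. Comparing the coefficients of $\tau^2$ gives

$$Ae=0,\qquad q_j(a)+\langle q_j'(\zeta^0),e\rangle=0,\quad j\in J.\tag{3.9}$$

*Step 3: the weighted directions.* Let $W$ be the linear span of $\psi(U)$. Then $e\in W\subset\operatorname{span}F$. Choose a basis $b^1,\ldots,b^l$ of $W$ from $\psi(U)$. For $\kappa>0$ large enough, the matrix $\kappa\sum_ib^i(b^i)^{\rm T}-ee^{\rm T}$ is positive semidefinite, and its range lies in $W$. Hence there are $c^1,\ldots,c^l\in W$ with

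$$ee^{\rm T}+\frac1l\sum_{i=1}^lc^i(c^i)^{\rm T}=\kappa\sum_{i=1}^lb^i(b^i)^{\rm T}.\tag{3.10}$$

Because $\zeta^0$ is in the relative interior of $F$, the points $\zeta^0-\varepsilon e\pm\varepsilon c^i$ belong to $P$ for all small $\varepsilon>0$. For a quadratic form $q$ on $\mathbf R^d$, define

$$\Sigma_\varepsilon(q)=\varepsilon q(\hat\zeta)+\frac1{2l}\sum_{i=1}^l\Bigl(q(\zeta^0-\varepsilon e+\varepsilon c^i)+q(\zeta^0-\varepsilon e-\varepsilon c^i)\Bigr).$$

This is a positive combination of values of $q$ at finitely many points of $P$. Expanding and using (3.10), we obtain the exact formula

$$\Sigma_\varepsilon(q)=q(\zeta^0)+\varepsilon\bigl(q(\hat\zeta)-\langle q'(\zeta^0),e\rangle\bigr)+\kappa\varepsilon^2\sum_{i=1}^lq(b^i).\tag{3.11}$$

If $j\in J$, then $q_j$ vanishes at $\zeta^0$ and at every $b^i$. So (3.8) and (3.9) give

$$\Sigma_\varepsilon(q_j)=\varepsilon\bigl(q_j(\hat\zeta)+q_j(a)\bigr)\le0.$$

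If $j\notin J$, then $q_j(\zeta^0)<0$, and $\Sigma_\varepsilon(q_j)<0$ for all small $\varepsilon$.

*Step 4: the objective function.* The point $v^0$ is a positive multiple of some $(y^0,1,0)$. Take $Q_0$ from Lemma 3.1 with this $y^0$ and with $y^1=(y^++y^-)/2$. Then $Q_0(A\zeta^0)=0$ and $Q_0(A\hat\zeta)=-\delta^2$. Since $Ae=0$, formula (3.11) gives

$$\Sigma_\varepsilon(Q_0\circ A)=-\varepsilon\delta^2+O(\varepsilon^2).$$

Fix $\varepsilon>0$ so small that this number is negative and the conclusions of Step 3 hold. For $t>0$ small enough, the form $Q=Q_0+t\|\cdot\|^2$ still satisfies $\Sigma_\varepsilon(Q\circ A)<0$, and it is positive on $(Y\times S)\setminus\{0\}$. The points and weights of $\Sigma_\varepsilon$ now give (3.7). ■

### 3.3 The Least Dimension

**Theorem 3.1** *Assume that $\bar x\in D$ satisfies MPVC-LICQ and that $I_{00}\ne\emptyset$. Let a continuous formulation at $\bar x$ have dimension $d<\nu+r$, with $\nu$ and $r$ given by (3.1).*

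*Then it does not preserve sufficiency. More precisely, at least one of the following holds.*

*(a) SOSC for (2.1) fails at $\bar z$ for $f(x)=\|x-\bar x\|^2$.*

*(b) There is a quadratic function $f$ satisfying $f'(\bar x)=0$ and (1.3) such that, for every Lagrange multiplier $\lambda$ of (2.1) at $\bar z$, some critical direction $\zeta$ satisfies*

$$\frac{\partial^2L}{\partial z^2}(\bar z,\lambda)[\zeta,\zeta]<0.$$

*Moreover, (b) holds whenever*

$$\|\sigma(x)-\bar z\|=O(\|x-\bar x\|)\quad\text{as }x\to\bar x,\ x\in D.\tag{3.12}$$

**Proof.** Suppose first that (3.12) fails. Then there are points $x^k\to\bar x$ in $D$ for which $\tau_k=\|\sigma(x^k)-\bar z\|>0$ and $\|x^k-\bar x\|/\tau_k\to0$. By continuity of $\sigma$, $\tau_k\to0$. Along a subsequence, $(\sigma(x^k)-\bar z)/\tau_k$ tends to a unit vector $\zeta$. We have $\zeta\in T$ by (3.5), and $\chi'(\bar z)\zeta=0$ because $\chi(\sigma(x^k))=x^k$. For the objective function in (a), the Hessian of the Lagrangian on $\zeta$ is then a nonnegative combination of the numbers $q_j(\zeta)\le0$. So (a) holds.

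Suppose now that (3.12) holds. For $v\in Y\times S$ and small $\tau>0$, put

$$\zeta(\tau,v)=\frac{\sigma(\theta(\tau v))-\bar z}{\tau}.$$

These vectors depend continuously on $v$. They stay bounded as $\tau\to0+$, uniformly for bounded $v$. By (3.5) and the identity $\Theta(\chi(\sigma(\theta(\tau v))))=\tau v$, every limit point $\zeta$ of $\zeta(\tau,v)$ as $\tau\to0+$ and $v\to\bar v$ satisfies

$$\zeta\in T,\qquad A\zeta=\bar v.\tag{3.13}$$

In particular, $A(T)\supset Y\times S$, so $A$ is surjective. Hence $0\le\dim\ker A=d-\nu<r$.

Take $\Pi$ from Lemma 3.2 and a sequence $\tau_k\to0+$. For large $k$, the mapping

$$\omega\mapsto\Pi\,\zeta\bigl(\tau_k,(y(\omega),0,1)\bigr)$$

is continuous from the unit sphere of $\mathbf R^r$ to $\ker A$. By the Borsuk–Ulam theorem, it takes the same value at some $\omega^k$ and $-\omega^k$. Passing to a subsequence and using (3.13), we obtain a unit vector $\omega$ and directions $\zeta^\pm\in T$ with

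$$A\zeta^\pm=(y(\pm\omega),0,1),\qquad\Pi\zeta^+=\Pi\zeta^-.$$

By (3.3), conditions (3.6) are met.

Let $Q$, $\Omega$ and $\alpha_\zeta$ be given by Lemma 3.2. Then $f=f_Q$ satisfies (1.3), and all directions in $\Omega$ are critical. By (3.4) and (3.7),

$$\sum_{\zeta\in\Omega}\alpha_\zeta\frac{\partial^2L}{\partial z^2}(\bar z,\lambda)[\zeta,\zeta]\le2\sum_{\zeta\in\Omega}\alpha_\zeta Q(A\zeta)<0\quad\forall\,\lambda\in\Lambda.\tag{3.14}$$

This proves (b). ■

**Corollary 3.1** *Assume that $\bar x\in D$ satisfies MPVC-LICQ and that $I_{00}\ne\emptyset$. Consider all continuous formulations at $\bar x$ that preserve sufficiency.*

*If $|I_{0-}|+|I_{+0}|\ge2$, then their least dimension is exactly*

$$n-|I_{0+}|+|I_{00}|,$$

*and the least number of slack variables is exactly $|I_{00}|$. Otherwise, each of the two minima is either the stated number or one less.*

**Proof.** The upper bounds are Corollary 2.1, and the lower bound on the dimension is Theorem 3.1. Given a formulation with $k$ slack variables, apply Lemma 2.2 to the submanifold $H_{I_{0+}}(x)=0$. The resulting formulation has dimension $\nu+k$, so $k\ge r$. ■

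The failure in (b) is stable. The bound (3.14) is uniform in $\lambda$, so (1.3) and the negative curvature persist for every smooth $f$ with $f'(\bar x)=0$ and $f''(\bar x)$ close to $f_Q''(\bar x)$.

It also has a direct consequence for the augmented Lagrangian

$$L_c(z,\lambda)=f(\chi(z))+\frac1{2c}\sum_{j=1}^N\Bigl(\bigl(\max\{0,\lambda_j+c\Phi_j(z)\}\bigr)^2-\lambda_j^2\Bigr).$$

**Corollary 3.2** *In case (b) of Theorem 3.1, $\bar z$ is not a local minimizer of $L_c(\cdot,\lambda)$ for any Lagrange multiplier $\lambda$ and any $c>0$.*

**Proof.** Take the direction $\zeta$ that (b) provides for $\lambda$, and let $z=\bar z+\tau\zeta$ with $\tau\to0+$. Since $\zeta$ is critical, $\max\{0,\Phi_j(z)\}=O(\tau^2)$ for all $j$, and $\Phi_j(z)=O(\tau^2)$ whenever $\lambda_j>0$. Therefore

$$L_c(z,\lambda)=L(z,\lambda)+O(\tau^4)=L_c(\bar z,\lambda)+\frac{\tau^2}2\frac{\partial^2L}{\partial z^2}(\bar z,\lambda)[\zeta,\zeta]+o(\tau^2),$$

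which is less than $L_c(\bar z,\lambda)$ for small $\tau$. ■

The next example shows that the smaller value allowed by Corollary 3.1 does occur.

**Example 3.1** Let $n=2$, $m=1$, $G(x)=x_1$, $H(x)=x_2$, and $\bar x=0$. We claim that (1.1) itself preserves sufficiency.

Let $f$ satisfy (1.3). If $\mu^H>0$, then $C=C_2=\{\xi\mid\xi_2=0\}$, and SOSC holds. If $\mu^H=0$, then the form $f''(0)[\xi,\xi]=a\xi_1^2+2b\xi_1\xi_2+c\xi_2^2$ is positive on all nonzero $\xi$ with $\xi_1\xi_2\le0$. In particular, $a,c>0$. Giving the product constraint the multiplier $\max\{0,-b\}$ makes the Hessian of the Lagrangian positive definite.

We do not know which of the two values is correct when $|I_{00}|\ge2$ and $|I_{0-}|+|I_{+0}|\le1$.

## 4 Formulations without Continuity

In this section we consider the model set

$$D=K^\ell\times\mathbf R_+^2\subset\mathbf R^n,\qquad n=2\ell+2,\qquad\bar x=0,\tag{4.1}$$

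where $\ell\ge1$. It has the form (1.1), with $G_i\equiv-1$ for the last two constraints and coordinate functions otherwise. MPVC-LICQ holds, $\nu=n$, $r=\ell$, and $\Theta$ is the identity. By Corollary 3.1, continuous formulations preserving sufficiency need dimension $n+\ell$.

Call a formulation *homogeneous* if $\bar z=0$, $\chi$ is linear, and each $\Phi_j$ is a homogeneous polynomial of positive degree. Then $Z$ is a closed semialgebraic cone, and $\chi(Z)=D$.

The following construction shows that continuity cannot be omitted from Theorem 3.1. It uses the disjunctive convex hull of Balas [3], with the pieces labelled by points of a parabola.

**Proposition 4.1** *For every $\ell$, the set (4.1) has a homogeneous formulation with three slack variables that preserves sufficiency.*

**Proof.** Write $D$ as a finite union of polyhedral cones $D_1,D_2,\ldots$, each contained in a closed orthant. The norm $\|x\|_1$ is linear on each $D_i$, so the cones

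$$P_i=\bigl\{\bigl(x,\ \|x\|_1(1,i,i^2)\bigr)\mid x\in D_i\bigr\}\subset\mathbf R^n\times\mathbf R^3$$

are polyhedral. So is their sum $\hat P$. Take as constraints a system of homogeneous linear inequalities describing $\hat P$, together with $q(u)=u_1u_3-u_2^2\le0$. For $u=\sum_it_i(1,i,i^2)$ with $t_i\ge0$, we have

$$q(u)=\sum_{i<j}(i-j)^2t_it_j.$$

Thus $q\ge0$ on $\hat P$, and $Z=\bigcup_iP_i$. This is a formulation of $D$ at $0$.

Let $f$ satisfy (1.3). As $\mathcal M\ne\emptyset$, the function $\langle f'(0),x\rangle$ is nonnegative on $D$, and hence on $\hat P$. The Farkas lemma supplies multipliers for the linear constraints. The multiplier $\rho\ge0$ of $q$ is arbitrary, because $q'(0)=0$. The Hessian of the Lagrangian is $f''(0)[\xi,\xi]+2\rho q(\eta)$. A nonzero critical direction $(\xi,\eta)$ with $q(\eta)=0$ lies in some $P_i$, so $\xi\in C_2\setminus\{0\}$. Lemma 2.1 now gives SOSC. ■

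This saving has a price. We say that a formulation *has no spurious local solutions* if, for every smooth $f$, the mapping $\chi$ takes each local solution of (2.1) to a local solution of (1.1).

**Theorem 4.1** *Consider the homogeneous formulations of (4.1) that preserve sufficiency and have no spurious local solutions, whether continuous or not.*

*Their least dimension is $n+\ell$.*

**Proof.** The value $n+\ell$ is attained by applying (2.2) to the $\ell$ copies of $K$ and keeping the two bounds. This formulation is homogeneous, and it preserves sufficiency by the proof of Corollary 2.1. It has no spurious local solutions because its feasible set projects homeomorphically onto $D$.

Now take any formulation of the stated kind. We have $A=\chi$, and $Z\subset T$ by (3.5). Hence $A$ is surjective and Lemma 3.2 applies. No pair $\zeta^\pm\in Z$ can satisfy (3.6), since (3.14) would then contradict preservation of sufficiency.

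We first check that $\chi:Z\to D$ is open; compare [13, Theorem 2.3]. Let $z\in Z$, and let $B$ be a closed ball centered at $z$. The compact set $\chi(Z\cap B)$ is the zero set of some smooth function $f\le0$. For this $f$, the point $z$ is a local solution of (2.1), so $\chi(z)$ is a local solution of (1.1). Thus $\chi(Z\cap B)$ is a neighborhood of $\chi(z)$ in $D$.

For $0\le j\le\ell$ and $\pi\in\{-1,1\}^j$, let $X(\pi)\subset\ker A$ be the set of all $\Pi\zeta$ such that

$$\zeta\in Z,\qquad A\zeta=(y(\omega),0,1),\qquad\pi_i\omega_i>0\ \text{ for }i\le j,\qquad\omega_i=0\ \text{ for }i>j,$$

for some $\omega\in\mathbf R^\ell$. These sets are nonempty and semialgebraic.

Let $j<\ell$, and write $X_\pm=X(\pi,\pm1)$. By (3.3), a common point of $X_+$ and $X_-$ would give a pair satisfying (3.6), so these sets are disjoint. Perturbing $\omega_{j+1}$ in either direction and using openness of $\chi$, we see that $X(\pi)\subset\operatorname{cl}X_+\cap\operatorname{cl}X_-$. Therefore

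$$X(\pi)\subset(\operatorname{cl}X_+\setminus X_+)\cup(\operatorname{cl}X_-\setminus X_-).$$

By (S3), one of $X_\pm$ has larger dimension than $X(\pi)$. Starting from $j=0$ and repeating this step $\ell$ times, we find a subset of $\ker A$ of dimension at least $\ell$. Hence $d-n\ge\ell$. ■
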